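# Repeated play does not always justify scalarised expected returns in multi-objective normal form games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-objective normal form game (MONFG), agents receive payoff vectors and rank them with utility functions. The scalarised expected returns (SER) criterion is intended for agents who play many times and care about their average payoff. We ask whether such agents would in fact play an SER equilibrium, and find that they need not. We give one 2×2 game that is a counterexample for all smooth, increasing, strictly quasi-concave utility functions. Over any long horizon, every exact equilibrium leaves both agents a fixed amount below every SER Nash equilibrium, even with a correlation device. We then classify the stationary behaviour that repeated play can sustain in two-player MONFGs, apart from degenerate cases. Where SER fails, we determine the drifting play that replaces it near the end of the horizon.

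## 1 Introduction

Many multi-agent decision problems involve several objectives at once. Under the utility-based approach (Roijers et al., 2013), each agent has a utility function that turns a payoff vector into a number. Applying this function before taking expectations gives the expected scalarised returns (ESR) criterion, and applying it afterwards gives SER.

Rădulescu et al. (2020) showed that the two criteria produce very different equilibria in MONFGs. They recommend ESR when the outcome of one play matters, and SER when the game is repeated and utility depends on the average payoff. This recommendation has a testable meaning. We can let the agents play $T$ rounds, give each the utility of her realised average, and let $T$ grow. *Can the equilibria of this game reproduce the SER equilibria?*

With linear utilities they can, because repeating a one-shot equilibrium is an equilibrium. With non-linear utilities, each payoff changes the weights that an agent places on her objectives in later rounds. The change per round is small, but we show that its effect on equilibrium need not vanish.

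Our contributions are as follows:

1. We give a 2×2 MONFG in which every equilibrium of long repeated play is worse for both agents than every SER Nash equilibrium (Theorem 4.3).
2. For analytic utilities, we determine equilibrium play over a final fixed fraction of the horizon whenever the linearised game has a unique, regular Nash equilibrium. Each agent weighs her objectives as if she were about to switch to her *equalising* strategy, although she does not do so (Theorem 4.4).
3. We prove a folk theorem for quasi-concave utilities (Theorem 4.6).
4. We combine these results into a classification (Theorem 4.7). Degenerate cases aside, an SER equilibrium survives repetition exactly when it is pure, or when its linearised game has a correlated equilibrium giving some agent more than her minmax value.

Section 2 gives the background and Section 3 discusses earlier work. Section 4 contains the definitions and main results. Section 5 works through three games, and Section 6 concludes with limitations and open questions.

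## 2 Background

### 2.1 Normal-form Games and Equilibria

Player 1 chooses $a\in A$ and player 2 chooses $b\in B$. Both sets are finite, with at least two elements. Functions on $A\times B$ are extended linearly to correlated strategies $\sigma\in\Delta(A\times B)$, and bilinearly to pairs $(x,y)$ of weight vectors. Distances are taken in the maximum norm. Statements about player 1 apply symmetrically to player 2.

In a scalar game $G=(g_1,g_2)$, the *value* of player 1 is $\operatorname{val}_1g_1=\min_y\max_a g_1(a,y)$. We write $\bar g_i=g_i-\operatorname{val}_ig_i$. A *correlated equilibrium* (CE; Aumann, 1974) is a $\sigma$ under which no player gains by replacing a recommended action. Every CE satisfies $\bar g_i(\sigma)\ge0$. A *Nash equilibrium* (NE) is a CE of product form.

**Definition 2.1 (Regular NE and equalisers).** An NE $(x,y)$ with supports $I,J$ is *regular* if:

- $|I|=|J|$, and actions outside the supports are strictly worse replies;
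- each $g_i$, restricted to $I\times J$ and bordered by a row and a column of ones with a zero corner, is non-singular.

Player 1's *equaliser* is then the unique vector $\hat x$ supported on $I$, with entries summing to one, for which $g_1(\hat x,b)$ is constant over $b\in J$. Its entries may be negative. Player 2's equaliser is written $\hat y$.

Near such a game, the indifference equations determine $y$, $\hat x$ and player 1's equilibrium payoff $\Phi_1$ as rational functions of $g_1$ alone. Differentiating $g_1(a,y)=\Phi_1$ for $a\in I$, and summing with weights $\hat x_a$, gives

$$\partial_{ab}\Phi_1=\hat x_a y_b, \tag{1}$$

where $\partial_{ab}$ is the derivative with respect to the entry $g_1(a,b)$.

If a regular NE is the only NE, then nearby games also have only one. Indeed, their equilibria are close to $(x,y)$, so they have supports $I,J$ and solve these equations.

### 2.2 Multi-Objective Normal-Form Games

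An MONFG has payoff functions $P_i:A\times B\to\mathbb R^d$, with $d\ge2$, and utility functions $u_i$. We write $P=(P_1,P_2)$ and fix $R>0$ with $|P_i(a,b)|\le R$.

**Definition 2.2 (Equilibria under SER).** A pair $(x,y)$ is an *SER Nash equilibrium* if no player $i$ can raise $u_i(P_i(x,y))$ by changing her mixed strategy. A correlated strategy $\sigma$ is a *multi-signal CE* if no player $i$ can raise $u_i(P_i(\sigma))$ by modifying her recommendations.

These notions are from Rădulescu et al. (2020), except that we also allow randomised modifications. This can only remove multi-signal CEs, and every SER Nash equilibrium still qualifies as one.

### 2.3 Utility Functions

Throughout, $u_i$ is continuously differentiable on an open convex set containing player $i$'s payoff vectors. It is *increasing* if it strictly rises whenever all objectives do. It is *quasi-concave* if its upper level sets are convex. It is *strictly* quasi-concave if, inside every segment, it exceeds the smaller of its values at the endpoints.

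For quasi-concave $u$ with $w=\nabla u(p)\ne0$, we use the standard implications

$$w\cdot(p'-p)<0\ \Rightarrow\ u(p')<u(p),\qquad w\cdot(p'-p)\le0\ \Rightarrow\ u(p')\le u(p). \tag{2}$$

We call $u$ *curved* if it is real-analytic and quasi-concave, its gradient never vanishes, and its Hessian is negative definite on the hyperplane orthogonal to the gradient. An example is the utility $p^1p^2$ of Rădulescu et al., on positive payoffs. Superscripts on payoff and weight vectors index objectives.

## 3 Related Work

Rădulescu et al. (2020) showed that SER equilibria need not exist. Röpke et al. (2022) proved that SER Nash equilibria do exist for continuous quasi-concave utilities. Our counterexample lies within this class. Liang et al. (2026) study fictitious play without expected utility, which concerns learning rather than forward-looking equilibrium play.

The closest comparisons of finite and infinite repetition come from convex reinforcement learning. For one agent, Mutti et al. (2022) bound the loss from optimising the infinite-trial objective by $O(T^{-1/2})$ over $T$ trials. Zamboni et al. (2025) bound the gap between the two objectives at the same rate for any fixed joint policy of several agents. We show that this convergence does not extend to exact equilibria among agents who observe past play.

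Repeated games with vector payoffs go back to Blackwell (1956), and Vieille (1992) treated long fixed horizons. That theory concerns what one player can guarantee. Characterisations of equilibrium payoffs in general-sum differential games, such as that of Buckdahn et al. (2004), use approximate equilibria, for which our obstruction disappears. Wooders and Shachat (2001) and Walker et al. (2011) give settings with two outcomes per round in which non-additive preferences leave stage play unchanged. Kochov and Song (2023) obtain an anti-folk result for infinitely repeated games with recursive utility.

We borrow three ideas. Lemma 4.1(d) adapts the argument that repetition gains nothing when all stage equilibria pay the minmax values (see Sorin, 1986). The endgame in Theorem 4.6 follows Benoît and Krishna (1987), with one player's reward used to create the other's as in Smith (1995) and González-Díaz (2006). Theorem 4.4 uses the majorant method of the Cauchy–Kovalevskaya theorem; Dahlquist (1954) showed that an unstable difference scheme can converge on analytic data.

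Finally, Aumann and Maschler (1972) discussed games in which an equilibrium pays no more than a different, safe strategy guarantees. With several objectives, these two strategies earn different payoff *vectors*. That difference drives our negative results.

## 4 Equilibria in Repeated MONFGs

### 4.1 Definitions

**Definition 4.1 ($T$-round game).** In $\Gamma_T$, the MONFG is played $T$ times and both actions are observed after each round. Player $i$ maximises the expectation of $u_i\big(\frac1T\sum_{t\le T}P_i(a_t,b_t)\big)$.

For a history $h$ of $t$ action pairs, let $\theta=1-t/T$ be the fraction of rounds remaining, and let $z_i=\frac1T\sum_{s\le t}P_i(a_s,b_s)$. We call $h$ *$\delta$-close* to $p=(p_1,p_2)$ if $\theta\le\delta$ and $|z-p|\le\delta$.

**Definition 4.2 (Mediated equilibrium).** A *device* sends each player a private signal from a finite set before each round. The joint distribution of the signals may depend on all earlier signals and actions. A *mediated equilibrium* of $\Gamma_T$ is a Nash equilibrium of $\Gamma_T$ extended by some device.

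This covers a single persistent signal, a fresh signal in every round, and no signal at all. In particular, it includes every subgame-perfect equilibrium (SPE) of $\Gamma_T$ without a device.

**Definition 4.3 (Sustainable strategy).** A family of mediated equilibria of $\Gamma_T$, for infinitely many $T$, *sustains* $\sigma$ if for all $\tau\in[0,1]$ and all $(a,b)$,

$$\tfrac1T\,\#\{t\le\tau T:(a_t,b_t)=(a,b)\}\ \longrightarrow\ \tau\,\sigma(a,b)\quad\text{in probability},$$

i.e. play has frequencies $\sigma$ throughout the horizon. We call $\sigma$ *sustainable* if such a family exists.

**Definition 4.4 (Tangent game).** The *tangent game* $G(p)$ has scalar payoffs $g_i=\nabla u_i(p_i)\cdot P_i$. The tangent game of $\sigma$ is $G(P(\sigma))$.

By first-order conditions, every multi-signal CE is a CE of its own tangent game.

**Definition 4.5 (Profitability).** A scalar game is *unprofitable* if every CE gives both players exactly their values, and *profitable* otherwise.

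- It is *robustly unprofitable* if all sufficiently close games are unprofitable.
- It is *robustly profitable* if neither matrix has two equal entries, and some essential CE gives some player more than her value.

Here a CE $\rho$ is *essential* if, for each $\varepsilon>0$, all sufficiently close games have a CE within $\varepsilon$ of $\rho$.

For example, every zero-sum game with a unique, completely mixed equilibrium is robustly unprofitable. It has a unique CE, and this property is open (Viossat, 2008). In nearby games the equalisers remain positive, so they guarantee the equilibrium payoffs.

### 4.2 Theoretical Considerations

Define the *security level* $v_i(h)$ backwards. At complete histories it is $u_i(z_i)$. At other histories it is $\operatorname{val}_i$ of the matrix $(v_i(h,a,b))_{a,b}$. By playing optimally in these matrices with fresh private randomness, player $i$ can guarantee $v_i(h)$ and her opponent can hold her to it, whatever signals are sent.

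The *advantage game* at $h$ is

$$\gamma^h_i(a,b)=T\big(v_i(h,a,b)-v_i(h)\big).$$

Both players have value zero in it. Player $i$'s *surplus* at $h$ is $T(\mathbb E[u_i\mid h]-v_i(h))$. By telescoping, this is the expected sum of her advantages over the remaining rounds.

**Lemma 4.1.**

(a) There is a constant $M$ with $|\gamma_i^h|\le M$ for all $T$ and $h$. Given $p$ and $\eta>0$, there is $\delta>0$ such that $|\gamma^h_i-\bar g_i|\le\eta$ at all histories $\delta$-close to $p$, where $(g_1,g_2)=G(p)$.

(b) If player 2 plays $y$ independently in every round from $h$ on, player 1 obtains at most $\max_xu_1(z_1+\theta P_1(x,y))+O(T^{-1/2})$, uniformly in $h$ and $y$. This therefore bounds $v_1(h)$.

(c) In a mediated equilibrium, both surpluses are non-negative at every history reached with positive probability.

(d) Let $h$ be such a history, and suppose the advantage games at $h$ and at all its extensions are unprofitable. Then both surpluses at $h$ are zero, and the distribution $\sigma_h$ of the next action pair given $h$ is a CE of $\gamma^h$.

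*Proof.* (a) Compare the histories $(h,a,b)$ and $(h,a',b')$. Under any common continuation, the final averages differ by $(P_i(a,b)-P_i(a',b'))/T$. The value operator is monotone and commutes with adding constants. So $\gamma^h_i(a,b)-\gamma^h_i(a',b')$ lies between the least and greatest of the resulting utility differences, multiplied by $T$.

By the mean value theorem these numbers are bounded, which gives $M$ because $\gamma_i^h$ has value zero. If $h$ is $\delta$-close to $p$, all final averages lie within $(1+R)\delta$ of $p$. For small $\delta$, the same numbers are then within $\eta$ of $g_i(a,b)-g_i(a',b')$. Thus the entries of $\gamma_i^h-\bar g_i$ differ from one another by at most $\eta$. Both matrices have value zero, so these entries are neither all positive nor all negative.

(b) The vectors $P_1(a_t,b_t)-P_1(a_t,y)$ are bounded martingale differences, so their sum has expected norm $O(\sqrt T)$. The function $u_1$ is Lipschitz on the convex hull of the payoffs.

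(c) Otherwise a player gains by switching at $h$ to the strategy that guarantees $v_i(h)$.

(d) We use backward induction, so surpluses vanish at all reached successors of $h$. Player 1 can replace $a$ by $a'$ at $h$ and then guarantee her security level. This gains at least

$$\Pr(h)\sum_b\sigma_h(a,b)\big(v_1(h,a',b)-v_1(h,a,b)\big),$$

which must be non-positive. Hence $\sigma_h$ is a CE of $\gamma^h$, and the surplus at $h$ is $\gamma_i^h(\sigma_h)=0$. ∎

**Lemma 4.2.** A robustly unprofitable game has exactly one CE.

*Proof.* Let $(x,y)$ be an NE, and let $y'$ be any strategy that holds player 1 to her value. Add a small $\varepsilon>0$ to her payoffs in column $b$. Then $(x,y)$ is still an NE and the game is still unprofitable, so her value rises by $\varepsilon y_b$. It rises by at most $\varepsilon y'_b$. As this holds for every $b$, we have $y'=y$.

In a CE, each recommendation gives player 1 at least her value, and the average equals her value. Each of her conditional beliefs therefore holds her to her value, and so equals $y$. The same argument for player 2 shows that the CE is $x\otimes y$. ∎

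### 4.3 A Game in Which SER Always Fails

Let $a,b\in\{+1,-1\}$ and identify mixed strategies with their means $x,y\in[-1,1]$. With $c=(8,8)$, the game in Table 1 has payoffs

$$P_1(x,y)=c+x\,(1+4y,\ 3+4y),\qquad P_2(x,y)=c+y\,(1-4x,\ 3-4x).$$

| | $b=+1$ | $b=-1$ |
|---|---|---|
| $a=+1$ | (13, 15); (5, 7) | (5, 7); (11, 9) |
| $a=-1$ | (3, 1); (13, 15) | (11, 9); (3, 1) |

*Table 1: The biased pennies game. Player 1's payoff vector is listed first.*

**Theorem 4.3.** In the biased pennies game, let $u_1,u_2$ be increasing and strictly quasi-concave. SER Nash equilibria exist, and for some $\eta>0$ all of them give each player $i$ at least $u_i(c)+\eta$. Every mediated equilibrium of $\Gamma_T$ gives player $i$ only $u_i(c)+O(T^{-1/2})$.

*Proof.* Existence follows from Röpke et al. (2022, Theorem 2), quoted in Section 3. If $x=0$, the only best reply is $y=1$, to which the only best reply is $x=1$. If $y=0$, the successive replies are $x=1$ and $y=-1$. So every SER Nash equilibrium has $x\neq0$ and $y\ne0$.

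Each player's payoff vector is an injective affine function of her own strategy, so her best reply is unique. It is therefore strictly better than the strategy $0$, which earns $u_i(c)$. Compactness of the equilibrium set gives $\eta$.

Now consider $\Gamma_T$. Both $(13,15)$ and $(11,9)$ exceed both $(5,7)$ and $(3,1)$ in each objective. In every advantage game, player 1 therefore strictly prefers both diagonal cells to both off-diagonal cells, and player 2 prefers the reverse.

Let $\alpha_b>0$ be player 1's gain from matching $b$, and let $\beta_a>0$ be player 2's gain from mismatching $a$. The four CE inequalities read

$$\alpha_+\beta_+\sigma_{++}\ge\alpha_-\beta_+\sigma_{+-}\ge\alpha_-\beta_-\sigma_{--}\ge\alpha_+\beta_-\sigma_{-+}\ge\alpha_+\beta_+\sigma_{++}.$$

All must be equalities, so each player is indifferent after each recommendation. Her 2×2 matrix has no saddle point, so her payoff when indifferent is her value. Thus every advantage game is unprofitable. By Lemma 4.1(d), every mediated equilibrium pays the initial security levels $v_i(\emptyset)$.

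If player 1 tosses a fair coin in each round, the vectors $P_1(a_t,b_t)-c$ are martingale differences. Hence $v_1(\emptyset)\ge u_1(c)-O(T^{-1/2})$.

Conversely, the convex set $\{u_1\ge u_1(c)\}$ has a supporting line at $c$. Since $u_1$ is increasing, we can take its normal $w$ to be non-negative with $w^1+w^2=1$. Against $y=-(w^1+3w^2)/4$, every $P_1(x,y)$ lies on this line, where $u_1\le u_1(c)$. Lemma 4.1(b) gives the matching upper bound. The argument for player 2 uses her own normal and $x=(w^1+3w^2)/4$. ∎

A gap persists under small changes to the payoffs. The strict dominances remain, the security levels change little uniformly in $T$, and the SER equilibria stay near the original ones.

### 4.4 What Is Played Instead

Suppose $G(p)$ has a unique NE, which is regular. For weights $\omega$ near $\nabla u_1(p_1)$, compute $\hat x$ and $y$ from the matrix $\omega\cdot P_1$, and put $q_1(\omega)=P_1(\hat x,y)$. Define $q_2(\omega)=P_2(x,\hat y)$ from $\omega\cdot P_2$ in the same way. Player $i$'s *forecast* $\zeta_i(\theta,z_i)$ is the solution near $p_i$ of

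$$\zeta_i=z_i+\theta\,q_i\big(\nabla u_i(\zeta_i)\big). \tag{3}$$

It is the final average she would obtain by using her equaliser from now on. For analytic $u_i$, the implicit function theorem makes it unique and smooth near $(\theta,z_i)=(0,p_i)$.

**Theorem 4.4.** Let each $u_i$ be real-analytic near $p_i$, and let $G(p)$ have a unique NE, which is regular. There is $\delta>0$, independent of $T$, such that:

(a) At every incomplete history $\delta$-close to $p$, every SPE of $\Gamma_T$ plays within $O(1/T)$ of the unique NE of $G(\zeta_1,\zeta_2)$.

(b) If $G(p)$ is also robustly unprofitable, the same holds for $\sigma_h$ at every such history reached in any mediated equilibrium.

The error bounds are uniform over histories and equilibria.

*Proof.* We treat one player and drop her index, choosing constants that serve for both. Write $w=\nabla u(p)$ and $g=w\cdot P$.

*Step 1: a bound independent of $T$.* For a power series $\varphi(\xi)=\sum c_\alpha\xi^\alpha$, put $\|\varphi\|_r=\sum|c_\alpha|r^{|\alpha|}$, where $|\alpha|$ is the total degree. This norm is submultiplicative. Expanding monomials shows that for any vector $m$,

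$$\|\varphi(\cdot+m)-\varphi\|_r\le\|\varphi\|_{r+|m|}-\|\varphi\|_r. \tag{4}$$

Choose $s>0$ so small that every game within $s$ of $G(p)$ has a unique NE with the same supports, and the Taylor series of $\Phi$ at $g$ converges on a polydisc of radius greater than $s$. Choose $C\ge1$ with $\sum_{a,b}\|\partial_{ab}\Phi(g+\cdot)\|_s\le C$.

Let $Df(z)$ be the matrix with entries $T\big(f(z+P(a,b)/T)-f(z)\big)$, and define

$$f_0=u,\qquad f_{k+1}(z)=f_k(z)+\tfrac1T\,\Phi(Df_k(z)).$$

The gradients $\omega_k=\nabla f_k$ satisfy

$$\omega_{k+1}(z)=\omega_k(z)+\sum_{a,b}\partial_{ab}\Phi(Df_k(z))\,\big[\omega_k(z+P(a,b)/T)-\omega_k(z)\big]. \tag{5}$$

Put $N_k(r)=\sum_{j=1}^d\|\omega_k^j(p+\cdot)-w^j\|_r$. This is convex and non-decreasing in $r$. Since $N_0(0)=0$, we can fix $r_0>0$ such that $N_0(r_0)\le s/R$ and $u$ equals its Taylor series within distance $r_0$ of $p$.

We claim that whenever $r>0$ and $r+CRk/T\le r_0$, the function $f_k$ is given by a convergent power series within distance $r$ of $p$, and

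$$N_k(r)\le N_0(r+CRk/T)\le s/R. \tag{6}$$

This holds for $k=0$. Assume it for $k$, and let $r+CR(k+1)/T\le r_0$. The $(a,b)$ entry of $Df_k(z)-g$ is

$$\int_0^1\big(\omega_k(z+\lambda P(a,b)/T)-w\big)\cdot P(a,b)\,d\lambda.$$

As a series in $z-p$, its norm at radius $r$ is at most $RN_k(r+R/T)\le s$. So $f_{k+1}$ is well defined, and the norms of the coefficients $\partial_{ab}\Phi(Df_k)$ in (5) sum to at most $C$. By (4) and then convexity,

$$N_{k+1}(r)\le N_k(r)+C\big(N_k(r+R/T)-N_k(r)\big)\le N_k(r+CR/T).$$

This proves the claim.

*Step 2: backward induction.* Let $\Omega=\{(\theta,z):\theta\ge0,\ |z-p|+CR\theta\le r_0/2\}$. Play never leaves $\Omega$ once inside it, and for small $\delta$ it contains the states of all $\delta$-close histories.

Consider a history with $k\ge1$ rounds left at which both players' states lie in their sets $\Omega$. Suppose that after the next round, each player's SPE payoff is her function $f_{k-1}$. Up to positive scaling and constants, the players now face their matrices $Df_{k-1}(z)$. By Step 1 this game is within $s$ of $G(p)$. Every SPE therefore plays its unique NE, and pays $f_k(z)$. By induction this holds at all such histories.

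*Step 3: identifying the weights.* If $(k/T,z)\in\Omega$, then (6) bounds $\omega_k$ on the complex polydisc of radius $r_0/2$ about $z$. Cauchy's estimates bound its first and second derivatives near $z$, uniformly in $k$ and $T$. Hence $Df_k(z)=\omega_k(z)\cdot P+O(1/T)$.

By (1), $q(\omega)=\sum_{a,b}\partial_{ab}\Phi(\omega\cdot P)P(a,b)$. So $q$ is Lipschitz and $|q|\le CR$ on the weights allowed by (6). Taylor expansion of (5) gives

$$\omega_{k+1}(z)=\omega_k\big(z+q(\omega_k(z))/T\big)+O(T^{-2}). \tag{7}$$

Fix $(\theta,z)\in\Omega$ with $\theta=k/T$. Set $z^{(k)}=z$ and, for $j=k-1,\dots,0$,

$$z^{(j)}=z^{(j+1)}+q\big(\omega_j(z^{(j+1)})\big)/T.$$

All the points $(j/T,z^{(j)})$ lie in $\Omega$. By (7), $\omega_j(z^{(j)})$ changes by $O(T^{-2})$ per step. It therefore equals $\nabla u(z^{(0)})+O(1/T)$ for every $j$, and so does $\omega_j(z^{(j+1)})$. Summing the steps yields

$$z^{(0)}=z+\theta\,q\big(\nabla u(z^{(0)})\big)+O(1/T).$$

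For small $\delta$, the right side of (3) is $\frac12$-Lipschitz in $\zeta$ within distance $r_0/2$ of $p$. Thus $z^{(0)}=\zeta+O(1/T)$, and $Df_{k-1}(z)=\nabla u(\zeta)\cdot P+O(1/T)$. The unique NE depends smoothly on the game, which proves (a).

*Step 4: mediated equilibria.* In case (b), choose $s$ so that all games within $s$ of $G(p)$ are robustly unprofitable. There $\Phi$ equals the value, so $f_k$ is the security level. The games in Step 2 are then the advantage games, up to constants. By Lemmas 4.1(d) and 4.2, $\sigma_h$ is their unique NE, and Step 3 applies. ∎

Replacing the equaliser in (3) by the player's equilibrium strategy, and setting $\theta=1$ and $z=0$, gives the first-order conditions of an SER Nash equilibrium. Repeated play and SER thus differ in which strategy enters the forecast.

For small stakes, the theorem covers the whole horizon. Using payoffs $c_i+\varepsilon P_i$ is equivalent to keeping $P_i$ and using the utilities $u_i(c_i+\varepsilon\,\cdot)/\varepsilon$. At $p=0$ the tangent game does not depend on $\varepsilon$, while $N_0$ and the Hessians are $O(\varepsilon)$ on bounded sets. If that game meets the hypotheses, the proof allows $\delta=\max(1,R)$ for small $\varepsilon$.

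**Corollary 4.5.** Let the hypotheses of Theorem 4.4 hold at $p=P(\sigma)$, and let $(x,y)$ be the NE of $G(p)$. Suppose either that SPEs sustain $\sigma$, or that $\sigma$ is sustainable and $G(p)$ is robustly unprofitable. Then $\sigma=x\otimes y$ and

$$\Delta_i^\top\nabla^2u_i(p_i)\,\Delta_i=0\qquad(i=1,2),$$

where $\Delta_1=P_1(\hat x,y)-P_1(x,y)$ and $\Delta_2=P_2(x,\hat y)-P_2(x,y)$. For curved utilities, $\Delta_1=\Delta_2=0$.

*Proof.* The counts in Definition 4.3 are monotone in $\tau$, so the convergence is uniform. Hence $z=(1-\theta)p+o(1)$ throughout play, with probability tending to one.

For small $\theta$, write $\zeta(\theta)=\zeta(\theta,(1-\theta)p)$, and let $\nu(\theta)$ be the NE distribution of $G(\zeta(\theta))$. Theorem 4.4 and the law of large numbers for martingales give $\int_0^\theta\nu=\theta\sigma$ for all small $\theta$. Since $\nu$ is continuous, $\nu(\theta)=\sigma$. Taking $\theta=0$ gives $\sigma=x\otimes y$.

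Player 1 is therefore indifferent over $I$ against $y$ in each of these games. Both $\hat x$ and $x$ sum to one on $I$, so

$$\nabla u_1(\zeta_1(\theta))\cdot\Delta_1=0\quad\text{for all small }\theta\ge0.$$

By (3), $\zeta_1'(0)=\Delta_1$, and differentiating at $\theta=0$ proves the identity. The last display also shows that $\Delta_1$ is orthogonal to $\nabla u_1(p_1)$, which gives the final claim. ∎

### 4.5 Which Strategies Are Sustainable

**Theorem 4.6.** Let $\sigma$ have tangent game $G=(g_1,g_2)$. If $\sigma$ is sustainable, then $\bar g_i(\sigma)\ge0$ for both players. The converse holds if the utilities are quasi-concave and $G$ is robustly profitable.

*Proof.* Put $p=P(\sigma)$.

*Necessity.* Fix $\eta>0$, take $\delta$ from Lemma 4.1(a), and fix $0<\theta<\delta/(1+2R)$. Let $h$ be the history with $\lfloor\theta T\rfloor$ rounds left. With probability tending to one, $h$ and all its extensions are $\delta$-close to $p$. For such $h$, the surplus is at most the expected sum of $\bar g_i(a_t,b_t)+\eta$ over the remaining rounds. It is non-negative by Lemma 4.1(c). Averaging over these $h$, dividing by $\theta T$ and letting $T\to\infty$ gives $\bar g_i(\sigma)\ge-\eta$.

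*Sufficiency.* Let $\rho$ be an essential CE with, say, $\bar g_1(\rho)>0$. Let $e$ be the action pair at which $g_2$ is largest. Then $\bar g_2(e)>0$, because player 1 can hold player 2 below that payoff by choosing another row.

For a small rational $\lambda>0$, the distribution $\sigma'=\lambda e+(1-\lambda)\rho$ has $\bar g_i(\sigma')>0$ for both players. Let $L=\lceil T^{3/4}\rceil$. Let $K$ be a large integer, independent of $T$, with $\lambda K$ an integer. The plan has four phases:

1. For $T-L-K$ rounds, follow a fixed sequence of action pairs that tracks $\sigma$.
2. For $L$ rounds, follow a fixed sequence that tracks $\sigma'$.
3. For $\lambda K$ rounds, play $e$.
4. For $(1-\lambda)K$ rounds, follow the device constructed below.

Tracking means that in every block of rounds, the count of each pair is within $2|A||B|$ of its proportional share. Always choosing the pair that lags furthest achieves this. The planned play satisfies Definition 4.3.

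A player who deviates in phases 1–3 is then held to her security level, so deviating yields a surplus of at most $M$. We check incentives backwards, for large $T$.

*Phase 4.* Absent earlier deviations, $\gamma^h=\bar g+o(1)$ uniformly in phases 3 and 4. Suppose every such history with $j$ rounds left has a continuation equilibrium with surplus $j\bar g(\rho)+o(1)$. This is trivial for $j=0$.

One round earlier, the players face $\gamma^h$ plus the continuation surplus. Up to constants, this game is $G+o(1)$, so it has a CE $\rho+o(1)$. The device draws fresh recommendations from that CE. This gives a continuation equilibrium with surplus $(j+1)\bar g(\rho)+o(1)$.

*Phase 3.* Player 2 loses in the current round by deviating from $e$, and also forfeits a non-negative continuation surplus. Player 1's planned surplus is at least

$$K\min\{(1-\lambda)\bar g_1(\rho),\ \bar g_1(\sigma')\}-o(1),$$

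which exceeds $M$ for large $K$.

*Phases 1 and 2.* It suffices to show that each planned surplus exceeds $M$. Let $\eta$ be the least positive number among the $\bar g_i(\sigma)$ and $\bar g_i(\sigma')$. By Lemma 4.1(a), there is $\theta_0>0$ such that $|\gamma^h-\bar g|\le\eta$ at all planned histories with $\theta\le\theta_0$.

Suppose $n_1$ and $n_2$ rounds of phases 1 and 2 remain at such a history. Player $i$'s surplus is at least

$$n_1(\bar g_i(\sigma)-\eta)+n_2(\bar g_i(\sigma')-\eta)+K\bar g_i(\sigma')-C'-o(1),$$

where $C'$ accounts for tracking errors and is independent of $K$ and $T$. For large $K$, this exceeds $M$ whenever $n_1=0$ or $\bar g_i(\sigma)>0$.

Two cases remain, both in phase 1: either $\bar g_i(\sigma)=0$, or $\bar g_i(\sigma)>0$ and $\theta>\theta_0$. The argument is the same for both players, so take $i=1$. Following the plan gives utility

$$u_1(p_1)+T^{-1/4}\big(\bar g_1(\sigma')-\bar g_1(\sigma)+o(1)\big). \tag{8}$$

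In phase 1, $z_1=(1-\theta)p_1+O(1/T)$. Let $y$ hold player 1 to her value in $G$. Each point $p'=(1-\theta)p_1+\theta P_1(x,y)$ satisfies

$$\nabla u_1(p_1)\cdot(p'-p_1)\le-\theta\,\bar g_1(\sigma).$$

The gradient is non-zero because $g_1$ has distinct entries, so we can apply (2) and Lemma 4.1(b). In the first case, they give $v_1(h)\le u_1(p_1)+O(T^{-1/2})$. In the second, together with compactness, they keep $v_1(h)$ a fixed amount below $u_1(p_1)$. In both cases (8) exceeds $v_1(h)$ by more than $M/T$. ∎

The construction works for all large $T$ and uses the device in boundedly many rounds. If $\rho$ is a regular NE, no device is needed.

**Theorem 4.7 (Classification).** For fixed $A$ and $B$, there is a closed set of scalar games, of measure zero, with the following property. Let both utilities be curved, and let the tangent game $G$ of $\sigma$ lie outside this set.

(i) If $G$ is profitable, then $\sigma$ is sustainable if and only if $\bar g_1(\sigma)\ge0$ and $\bar g_2(\sigma)\ge0$. In particular, $\sigma$ is sustainable if it is a multi-signal CE.

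(ii) If $G$ is unprofitable and its unique equilibrium is pure, then $\sigma$ is sustainable if and only if it is that equilibrium.

(iii) If $G$ is unprofitable and its unique equilibrium is not pure, then $\sigma$ is not sustainable, except possibly when it is that equilibrium and $\Delta_1=\Delta_2=0$.

*Proof.* Each of the following is a semi-algebraic set of less than full dimension:

- the boundary of the set of unprofitable games, since that set is semi-algebraic;
- the set of games at which the CE correspondence is discontinuous, since every compact-valued semi-algebraic correspondence is continuous outside such a set (Blume and Zame, 1994);
- the set of games with two equal entries in a matrix or with a non-regular NE, since almost all games have only regular equilibria (Harsanyi, 1973).

Exclude the closure of their union. Each remaining game is either robustly profitable, or robustly unprofitable with a unique, regular NE (Lemma 4.2).

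Part (i) is now Theorem 4.6. Part (iii) and necessity in (ii) follow from Corollary 4.5. For sufficiency in (ii), (2) shows that unconditionally repeating the pure equilibrium is a Nash equilibrium of $\Gamma_T$. ∎

The exception in (iii) requires a coincidence. Generically $\hat x\ne x$, because $\hat x$ depends only on $g_1$ and $x$ only on $g_2$. We may add to $P_1$ any vectors $n(a,b)$ orthogonal to $\nabla u_1(p_1)$ with $n(x,y)=0$. This preserves $p$ and $G$, but shifts $\Delta_1$ by $n(\hat x,y)$. Among these MONFGs, those with $\Delta_1=0$ have codimension $d-1$.

## 5 Worked Games

### 5.1 Game 1 – The (Im)balancing Act Game

In this game of Rădulescu et al. (2020), $a,b\in\{-1,0,1\}$ and both players receive $(2-a-b,\ 2+a+b)$. The utilities are $(p^1)^2+(p^2)^2$ and $p^1p^2$, and there is no SER Nash equilibrium.

With $m=\frac1T\sum_t(a_t+b_t)$, the utilities in $\Gamma_T$ are $8+2m^2$ and $4-m^2$. Player 2 ensures $m^2\le T^{-2}$ by playing $b_1=0$ and then $b_t=-a_{t-1}$. Player 1 ensures $\mathbb E\,m^2\ge T^{-2}$ by tossing a fair coin between $\pm1$ in the last round.

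Every mediated equilibrium therefore pays exactly $(8+2T^{-2},\ 4-T^{-2})$. At $T=1$ this is the ESR payoff $(10,3)$ found by Rădulescu et al. In the limit, the balancing player obtains her best possible outcome.

### 5.2 Game 2 – Biased Pennies with Quadratic Utilities

In Table 1, give both players $u(p)=\frac12(p^1+p^2)-\frac\kappa2(p^2-p^1)^2$ with $0<\kappa<\frac14$. This utility is curved, and increasing near the convex hull of the payoffs.

Let $X$ and $Y$ be the sums of each player's past actions, divided by $T$. With $k$ rounds left,

$$v_1(h)=8+\tfrac4T\textstyle\sum_{s\le T-k} a_sb_s+2X-2\kappa\,(X^2+k/T^2).$$

Indeed, this formula is correct for $k=0$, and it gives $\gamma_1^h=4a(b+\frac12-\kappa X)$, which has value zero. Similarly $\gamma_2^h=4b(\frac12-\kappa Y-a)$.

As in the proof of Theorem 4.3, both players are indifferent at every reached history of a mediated equilibrium. Writing $Z=X+\mathrm iY$, the conditional mean of the next $a+\mathrm ib$ is therefore

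$$F(Z)=F_0+\mathrm i\kappa Z,\qquad F_0=\tfrac12(1-\mathrm i).$$

The first-order conditions for SER are $Z=F(Z)$, with $Z=x+\mathrm iy$. Table 2 compares the outcomes.

| Model | Mean of $a+\mathrm ib$ | Player 1's utility |
|---|---|---|
| ESR | $F_0$ | $8-2\kappa$ |
| $\Gamma_T$ | $F_0\big((1+\mathrm i\kappa/T)^T-1\big)/(\mathrm i\kappa)$ | $8-2\kappa/T$ |
| Limit of $\Gamma_T$ | $F_0\,(e^{\mathrm i\kappa}-1)/(\mathrm i\kappa)$ | $8$ |
| SER | $F_0/(1-\mathrm i\kappa)$ | $8+2\kappa x^2$ |

*Table 2: Exact equilibrium outcomes of Game 2.*

Long repeated play follows the differential equation $\dot Z=F(Z)$ for one unit of time. ESR is a single explicit Euler step for this equation, and SER is a single implicit Euler step.

### 5.3 Game 3 – Biased Pennies with an Externality

Subtract $(8b,8b)$ from player 1's payoffs in Game 2. The SER Nash equilibrium is unchanged. Its tangent game now has $g_1=8+4ab+\beta a-8b$ for some $\beta\in(1,3)$. Player 1 earns $8+2\beta$ in equilibrium but can be held to $4+\beta$. By Theorem 4.6, Nash equilibria of $\Gamma_T$ now sustain the SER equilibrium. By Corollary 4.5, SPEs still do not, since $\Delta_2\ne0$.

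This game also shows why Theorem 4.4 assumes analyticity.

**Proposition 5.1.** Theorem 4.4(a) is false if "real-analytic" is replaced by "infinitely differentiable".

*Proof.* Let $u_1(p)=\frac12(p^1+p^2)+\psi\big(\frac12(p^2-p^1)\big)$, with $\psi$ close to $-2\kappa X^2$ in $C^\infty[-1,1]$. Fix any $p=P(\sigma)$. Its tangent game has a unique NE, which is regular and completely mixed.

Let $k=\lfloor\sqrt T\rfloor$, and choose histories $h_T$ with $k+1$ rounds left and $z\to p$. Write $X_T$ for their values of $X$. The conclusion of the theorem would make SPE play completely mixed from $h_T$ on, for all large $T$.

Player 1 would then be indifferent throughout. We may compute her payoff using her equaliser $(\frac32,-\frac12)$, which cancels the terms in $b$. With $j$ rounds left, her payoff is the accumulated linear part, plus a constant, plus $Q^j\psi(X)$, where

$$Q\psi(X)=\tfrac32\psi(X+\tfrac1T)-\tfrac12\psi(X-\tfrac1T).$$

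Indifference at $h_T$ requires the linear functional

$$\Lambda_T\psi=T\big[Q^k\psi(X_T+\tfrac1T)-Q^k\psi(X_T-\tfrac1T)\big]$$

to equal $-8y-4$ for some $y\in[-1,1]$. So $\Lambda_T\psi$ would be bounded in $T$.

However, $Q$ multiplies $e^{\mathrm i\pi TX/2}$ by $2\mathrm i$. On this function $|\Lambda_T|=2^{k+1}T$, while each of its $C^n$ norms grows only polynomially in $T$. The functionals $\Lambda_T$ are therefore not equicontinuous on $C^\infty[-1,1]$. By the Banach–Steinhaus theorem, $\Lambda_T\psi$ is unbounded for a dense set of $\psi$. ∎

## 6 Conclusion and Future Work

We have compared SER equilibria with the equilibria of the repeated game that SER is meant to describe. Their relationship is governed by the tangent game. Generically, if that game is profitable, every strategy that is individually rational in it can be sustained. If it is unprofitable and its equilibrium is mixed, play drifts according to equation (3), and no correlation device restores stationarity.

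Our analysis has several limits. The negative results concern exact equilibria: by Lemma 4.1(b), repeating an SER Nash equilibrium is an $O(T^{-1/2})$-equilibrium of $\Gamma_T$. We also assume a known horizon and observed actions. Theorem 4.7 leaves open the coincidence in part (iii), and it does not cover degenerate tangent games. The latter include those of SER Nash equilibria whose supports differ in size, which can persist under perturbation of the MONFG.

Two further questions seem promising. The first is a subgame-perfect version of Theorem 4.6, where repeated deviations can lead to quite different tangent games. The second is the extension to three or more agents. There, one agent's equilibrium payoff depends on the others' weights, so the forecasts in (3) no longer separate.
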